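\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{$\ell_p$-Norm Facility Location Is Harder than $k$-Center\\ and Easier than $k$-Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the problem of choosing $k$ points $F$ of a finite metric space $(V,d)$ to minimize $\Phi_p(F)=(\sum_{j\in V}d(j,F)^p)^{1/p}$. It interpolates between $k$-median ($p=1$) and $k$-center ($p=\infty$), both of which have $2$-approximations. For large constant $p$, the known hardness factors tend to $2$, while the known approximation ratios tend to $3$, the threshold for $k$-supplier.

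\medskip\noindent We show that neither limit is correct. For every $\xi>0$ and all sufficiently large $p$, the problem is NP-hard to approximate within $\frac{1+\sqrt{13}}{2}-\xi\approx 2.30$, so it is strictly harder than both of its endpoints. On the other hand, it has a $(2.98+o(1))$-approximation as $p\to\infty$. Our reduction is tight when a few extra facilities are allowed: for $1<\gamma\le\frac{1+\sqrt{13}}{4}$, the best ratio achievable with $(1+\gamma^{-p})k$ facilities tends to exactly $2\gamma$, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

In the \emph{$\ell_p$-norm $k$-facility location problem}, we are given an $n$-point metric space $(V,d)$ and an integer $k$. We must open a set $F\subseteq V$ of at most $k$ facilities so as to minimize
\[
\Phi_p(F)=\Big(\sum_{j\in V}d(j,F)^p\Big)^{1/p}.
\]
The problem is also called $(k,p)$-clustering, and it contains $k$-median, metric $k$-means and $k$-center as the cases $p=1,2,\infty$. Gupta and Tangwongsan~\cite{GT08} treated the whole family with one algorithm, swap-based local search, and showed that its ratio is $\Theta(p)$. Linear programming gives ratios that stay bounded as $p$ grows. What is the best ratio achievable for large $p$?

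The answer is known for the \emph{supplier} version, where facilities must come from a prescribed set of candidates. There the best ratio lies between $(1+(3^p-1)/e)^{1/p}$~\cite{JMS02} and $((3^p+1)/2+\eps)^{1/p}$~\cite{BGH26a}. It therefore tends to $3$, the threshold for the limiting problem, $k$-supplier. When every point may be opened, the corresponding guess is $2$, and there is good evidence for it. The $k$-center problem has a $2$-approximation, even with weights or with outliers, and $k$-median can now be approximated below $2$. Moreover, the filtering method of Lin and Vitter~\cite{LV92} achieves $2+o(1)$ as $p\to\infty$ if it may open $1.01k$ facilities. Nevertheless, to our knowledge, no algorithm with $k$ facilities improved on the limit $3$, and no hardness factor exceeded $2$.

We prove that the truth lies strictly between these values.
\begin{itemize}
\item For every $\xi>0$ and every sufficiently large constant $p$, it is NP-hard to approximate $\Phi_p$ within
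\[
\tfrac{1+\sqrt{13}}{2}-\xi=2.302\ldots-\xi
\]
(Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, the best ratio is thus not monotone on $[1,\infty]$, and it does not converge to the ratio for $k$-center.

\item For $1<\gamma\le\frac{1+\sqrt{13}}{4}$, we determine the best ratio achievable with $(1+\gamma^{-p})k$ facilities: it tends to $2\gamma$ (Theorem~\ref{thm:tight}). In this range, filtering is asymptotically optimal among all polynomial-time algorithms.

\item There is a randomized algorithm that opens at most $k$ facilities and has ratio $2.98\cdot(O(p))^{1/p}$ (Theorem~\ref{thm:alg}). For large $p$ this is below the hardness factor of the supplier version.
\end{itemize}
For the objective $\sum_j d(j,F)^p$, the earlier bounds were $\Omega(2^p)$ and $O(3^p)$. Both are improved by factors exponential in $p$.

\paragraph{Technical Ideas.}
The factor $2$ for $k$-center comes from opening a client in place of its unknown optimal facility. In an $\ell_p$ instance, clients of one cluster can have different optimal distances. Opening a client with a large distance may then serve a client with a small distance badly. Our reduction turns this into a chain reaction. To save a facility, a solution must shift the facility of some cluster. The small clients of that cluster then need other clusters to shift, and so on through $L$ layers. A projection game governs each step. If the game is nearly satisfiable, only a tiny fraction of the last layer has to shift. Otherwise the shifts spread to a large part of it, and its small clients have nowhere to go.

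The algorithm starts from a filtered solution that has slightly too many facilities, and removes the excess with rare random moves. A move made with probability $\ell^{-p}$ can afford to stretch distances by a factor $\ell$. This is enough for clients close to their facility. Every other client turns out to have a second facility nearby, or to be served with high probability by a random sample of the fractional solution.

\subsection{A Note on the Range of $p$}

We take $p$ to be a positive integer. In the hardness results it is a constant while $n$ and $k$ grow. This order of limits matters: when $p\gg\log k$, filtering achieves $2+o(1)$ with no extra facilities (Section~\ref{sec:filter}). Our bounds are asymptotic in $p$. They give nothing new for $k$-median or $k$-means, and the stated ratio of our algorithm drops below $3$ only when $p$ is in the thousands. With exactly $k$ facilities, the gap between $2.30$ and $2.98$ remains open.

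\subsection{Other Related Work}

\textbf{$k$-Median.} Charikar et al.~\cite{CGTS02} obtained the first constant ratio, and Arya et al.~\cite{AGK04} obtained $3+\eps$ by local search. Ratios below $2$ were recently proved in~\cite{BCF26,BGH26b}, and a preprint~\cite{Ope26} gives $1+2/e+\eps$. All of these apply to the supplier version. Anand and Lee~\cite{AL24} asked whether the version in which every point may be opened is easier, and showed that it is for $k$-median algorithms that are fixed-parameter tractable in $k$. Theorem~\ref{thm:alg} gives such a separation in polynomial time for large $p$.

\textbf{$k$-Center.} The optimal ratios are $2$ for $k$-center and $3$ for $k$-supplier~\cite{Gon85,HS86}. The ratio $2$ extends to weighted clients~\cite{Ple87} and to outliers~\cite{CGK20}. For finite $p$, the usual reduction from maximum coverage gives our problem a hardness factor of $(1+(2^p-1)/e)^{1/p}<2$.

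\textbf{Techniques.} Our algorithm chooses representatives in the manner of~\cite{LV92,CGTS02}. The idea of opening a location at a rate proportional to its LP value, and closing the facilities that depend on it, is taken from Byrka et al.~\cite{BGH26a}. Our reduction starts from the projection games of Minzer and Zheng~\cite{MZ24}. Stacking a game into alternating layers of choices and obligations is in the spirit of the hardness proofs for minimum monotone satisfying assignment~\cite{ABMP01,DS04}.

\subsection{Organization of the Paper}

Section~\ref{sec:hard} contains the reduction. Section~\ref{sec:filter} recalls the filtering bound and shows that the reduction matches it. Section~\ref{sec:alg} gives the algorithm, and can be read without Section~\ref{sec:hard}.

\section{Hardness Beyond the Factor $2$}\label{sec:hard}

Let $c^*=\frac{1+\sqrt{13}}{4}=1.151\ldots$. Fix an integer $L\ge2$ and a number $c\in(1,c^*]$ such that $c^{1/L}$ is rational. Put $\rho=2c$ and $x=\rho-1$. We use two properties of these numbers:
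\begin{equation}\label{eq:consts}
\rho x\le3\qquad\text{and}\qquad x^2\le1+1/c .
\end{equation}
The first is an equality at $c=c^*$, and the second holds because $x^2<1.72$ and $1/c>0.86$.

Let $c_i=c^{i/L}$ for $0\le i\le L$. Let $B$ be the power of two in $[c^{p/L^2},2c^{p/L^2})$, and set $q=B^L$ and $\eps=2^{-L}/L$. Then
\begin{equation}\label{eq:q}
c_i^p\le q^i\le2^{L^2}c_i^p\qquad\text{and}\qquad q^{\eps}=B^{2^{-L}} .
\end{equation}
We assume throughout that $p$, and hence $B$, is sufficiently large in terms of $c$ and $L$.

\subsection{A Layered Covering Problem}

A \emph{projection game} is a bipartite graph with sides $U$ and $W$, together with a map $\pi:[q]\to[q]$ for each edge $(u,w)$. A labeling $(a_u),(b_w)$ satisfies this edge if $\pi(a_u)=b_w$. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies. We use the following theorem, in which $\eta$ may depend on $q$.

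\begin{theorem}[Minzer and Zheng~\cite{MZ24}]\label{thm:MZ}
For every $\eps>0$, every sufficiently large power of two $q$, and every $\eta>0$, it is NP-hard to distinguish projection games of alphabet size $q$ and value at least $1-\eta$ from those of value at most $q^{\eps-1}$.
\end{theorem}

Smaller alphabets can be padded to $[q]$ without changing the value, by repeating a left label and adding unused right labels. We may also assume that $|U|=|W|=m$, and that constraints $(u,w,\pi)$ are drawn from an explicit distribution $\mu$ under which $u$ and $w$ are each uniform. To arrange this, replace each vertex by as many copies as its degree, and draw a random edge together with random copies of its endpoints. The value is unchanged: a labeling extends to the copies, and conversely each vertex can take the label of a random copy.

\paragraph{Demands and Options.}
For $1\le i\le L$, a \emph{demand} of layer $i$ is a triple $g=(\sigma,u,t)$ with
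\[
\sigma\in(W\times[q])^{i-1},\qquad u\in U,\qquad t\in[B^{L+i-1}m^{L-i}] .
\]
We call $\sigma$ the \emph{address} of $g$. Each demand $g$ has $q$ \emph{options} $(g,a)$, one for each $a\in[q]$. Let $X_i$ and $A_i$ be the sets of demands and options of layer $i$, and let $M=|X_1|=(mB)^L$. Then
\begin{equation}\label{eq:sizes}
|X_i|=M(Bq)^{i-1},\qquad |A_i|=q|X_i|,\qquad |X_{i+1}|=B|A_i| .
\end{equation}
For $i<L$, each option $\alpha=((\sigma,u,t),a)\in A_i$ defines a distribution $\nu_\alpha$ on $X_{i+1}$. To sample from it, draw $(u,w,\pi)$ from $\mu$ conditioned on $u$, and pick a uniformly random demand with address $\sigma\circ(w,\pi(a))$. The options of layer $L$ are instead partitioned into \emph{bundles} of size $q=B^L$, whose members differ only in $t$.

Given a labeling, call a demand \emph{honest} if every entry of its address has the form $(w,b_w)$. The \emph{honest options} are the pairs $((\sigma,u,t),a_u)$ in which $(\sigma,u,t)$ is honest. The next fact follows from the definitions, since $u$ is uniform both under $\mu$ and over the honest options.

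\begin{fact}\label{fact:honest}
The honest options form a $q^{-i}$ fraction of $A_i$, and those of layer $L$ fill exactly $M/B$ bundles. If the labeling has value at least $1-\eta$ and $\alpha$ is a random honest option of layer $i<L$, then a demand drawn from $\nu_\alpha$ is honest with probability at least $1-\eta$.
\end{fact}

So in a nearly satisfiable game, the options can be chosen to point to a small part of the next layer. In a game of low value they cannot.

\begin{lemma}[Spreading Lemma]\label{lem:spread}
Suppose the game has value at most $q^{\eps-1}$. Let $i<L$, let $Z\subseteq A_i$ contain at most one option of each demand, and let $T\subseteq X_{i+1}$ have size at most $\tau|X_{i+1}|$, where $\tau>0$. Then
\[
\frac1{|X_i|}\sum_{\alpha\in Z}\nu_\alpha(T)\le2\sqrt{q^\eps\tau}.
\]
\end{lemma}
\begin{proof}
By enlarging $Z$, assume that it contains exactly one option of each demand. Let $f_\sigma(w,b)$ be the fraction of the demands with address $\sigma\circ(w,b)$ that lie in $T$, and let $S_\sigma(w)=\sum_bf_\sigma(w,b)$. The average of $S_\sigma(w)$ over $\sigma$ and $w$ is at most $q\tau$.

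Fix $h>0$, $\sigma$ and $t$. The set $Z$ gives a label $a_u$ to each $u\in U$. Each $w$ with $S_\sigma(w)\le h$ can be labeled at random so that it receives $b$ with probability at least $f_\sigma(w,b)/h$. Since no labeling has value above $q^{\eps-1}$,
\[
\E_{(u,w,\pi)\sim\mu}\big[f_\sigma(w,\pi(a_u))\big]\le hq^{\eps-1}+\Pr_w[S_\sigma(w)>h]\le hq^{\eps-1}+\frac{\E_w[S_\sigma(w)]}{h}.
\]
Averaging over $\sigma$ and $t$ bounds the quantity in the lemma by $hq^{\eps-1}+q\tau/h$. Now take $h=q\sqrt{\tau/q^\eps}$.
\end{proof}

\subsection{The Metric Instance}

We first build an instance with weighted points. Define scales $\lambda_0>\dots>\lambda_L=1$ by
\begin{equation}\label{eq:scales}
c_i\lambda_i=x^2c_{i+1}\lambda_{i+1}.
\end{equation}
Each option $\alpha\in A_i$ has a \emph{block} $P_\alpha$ of points. The block consists of a \emph{core} $o_\alpha$, a \emph{tip} $z_\alpha$, a \emph{large client} $\ell_\alpha$, and some \emph{small clients}. If $i<L$, there is a small client $s_{\alpha,g}$ for each $g$ in the support of $\nu_\alpha$. If $i=L$, there is a single small client $s_\alpha$. Outside the blocks there is a \emph{root} $s_g$ for each $g\in X_1$, and a \emph{terminal} for each bundle. We say that $s_{\alpha,g}$ and $s_g$ \emph{ask for} $g$.

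For $\alpha\in A_i$ we add edges with the following lengths, where $\beta$ ranges over all options of $g$:
\[
z_\alpha\xleftrightarrow{\ xc_i\lambda_i\ }\ell_\alpha\xleftrightarrow{\ x\lambda_i\ }o_\alpha\xleftrightarrow{\ \lambda_i\ }s_{\alpha,g}\xleftrightarrow{\ c_i\lambda_i\ }z_\beta .
\]
In layer $L$, the client $s_\alpha$ takes the place of $s_{\alpha,g}$, and the terminal of its bundle takes the place of $z_\beta$. Each root $s_g$ is joined to the tips of all options of $g$ by edges of length $c_0\lambda_0=\lambda_0$. The metric $d$ is the shortest-path distance, truncated at $\Delta=3\lambda_0$.

Cores, tips and terminals have weight $0$. For $\alpha\in A_i$, the other weights are
\[
\omega(\ell_\alpha)=\frac{(x\lambda_i)^{-p}}{|A_i|},\qquad
\omega(s_{\alpha,g})=\frac{\nu_\alpha(g)\lambda_i^{-p}}{|A_i|},\qquad
\omega(s_\alpha)=\frac{\lambda_L^{-p}}{|A_L|},\qquad
\omega(s_g)=\frac{\lambda_0^{-p}}{M}.
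\]
Write $\cost(F)=\sum_v\omega(v)d(v,F)^p$, and set $k=\sum_{i=1}^L|A_i|+M/B$.

\paragraph{Intuition for the Instance.}
The large clients force almost every block to hold a facility, which leaves too few facilities for the roots. A root must therefore be served by a block whose facility has shifted to its tip or its large client. That facility is far from the small clients of its block, so they need shifts in the next layer. They could also be served by opening other small clients, but the next layer has $B$ times as many demands as this layer has blocks. The following lemma shows that there are no other possibilities.

\begin{lemma}\label{lem:balls}
Let $\alpha\in A_i$.
\begin{enumerate}
\item[(a)] Every point at distance less than $\rho xc_i\lambda_i$ from $\ell_\alpha$ lies in $P_\alpha$.
\item[(b)] If $i<L$, every point at distance less than $\rho\lambda_i$ from $s_{\alpha,g}$ is the core or a small client of $P_\alpha$, a point asking for $g$, or one of $z_\beta,\ell_\beta$ for an option $\beta$ of $g$. The same holds for a root $s_g$, with $i=0$ and $P_\alpha$ omitted.
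\item[(c)] If $i=L$, the only points at distance less than $\rho\lambda_L$ from $s_\alpha$ are $s_\alpha$, $o_\alpha$ and its terminal.
\end{enumerate}
\end{lemma}
\begin{proof}
All these radii are at most $\Delta$, so the truncation plays no role. In each case we bound from below the length of a path up to its first vertex outside the stated set.

(a) A path that leaves $P_\alpha$ from the tip has length at least $xc_i\lambda_i+c_{i-1}\lambda_{i-1}=\rho xc_i\lambda_i$, by~\eqref{eq:scales}. A path that leaves from a small client has length at least $(x+1+c_i)\lambda_i\ge3c_i\lambda_i\ge\rho xc_i\lambda_i$, using $x+1=2c$ and~\eqref{eq:consts}.

(b) The stated set contains all neighbors of the starting point and of the tips $z_\beta$, so there are three ways to leave it. Leaving along the edge from $o_\alpha$ to $\ell_\alpha$ takes length at least $(1+x)\lambda_i=\rho\lambda_i$. Any other small client or root in the set is at distance at least $2\lambda_i$ and has edges of length at least $\lambda_i$, so leaving from it takes at least $3\lambda_i$. Leaving along the edge from $\ell_\beta$ to $o_\beta$ takes at least
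\[
c_i\lambda_i+x(c_{i+1}+1)\lambda_{i+1}=c_i\lambda_i\Big(1+\frac{1+1/c_{i+1}}{x}\Big)\ge(1+x)\lambda_i,
\]
by~\eqref{eq:scales} and~\eqref{eq:consts}.

(c) Leaving through the core takes $(1+x)\lambda_L$, and leaving through the terminal takes $2c\lambda_L$. Both equal $\rho\lambda_L$.
\end{proof}

\subsection{Bounding the Cost of a Solution}

\begin{lemma}[Completeness]\label{lem:yes}
If the game has value at least $1-\Delta^{-p}$, then some $F$ with $|F|=k$ has $\cost(F)\le6L$.
\end{lemma}
\begin{proof}
Fix a labeling of that value. Open the tips of the honest options, the cores of all other options, and the terminals of the $M/B$ honest bundles. Every demand of layer $1$ is honest, so the roots cost at most $1$ in total. By Fact~\ref{fact:honest} and~\eqref{eq:q}, the large clients of layer $i$ cost at most $1+q^{-i}c_i^p\le2$.

A small client of layer $i$ is within $\lambda_i$ of $F$ if its option is not honest. Otherwise it is within $c_i\lambda_i$, unless it asks for a demand that is not honest, in which case it is within $\Delta\le\Delta\lambda_i$. Hence these clients cost at most $1+q^{-i}(c_i^p+\Delta^{-p}\Delta^p)\le3$. The total is at most $1+5L$.
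\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
If the game has value at most $q^{\eps-1}$, then every $F$ with $|F|\le k+M/100$ has $\cost(F)\ge\rho^p/q^2$.
\end{lemma}
\begin{proof}
Suppose that $\cost(F)<\rho^p/q^2$. If a block of layer $i$ contains no facility, then by Lemma~\ref{lem:balls}(a), \eqref{eq:q} and~\eqref{eq:sizes} its large client costs at least
\[
\frac{(\rho c_i)^p}{|A_i|}=\frac{\rho^pc_i^p}{Mq^iB^{i-1}}\ge\frac{\rho^p}{2^{L^2}Mq}.
\]
So at most $2^{L^2}M/q\le M/100$ blocks are empty. Call a facility \emph{spare} if it lies outside all blocks or shares its block with another facility. The size of $F$ exceeds the number of nonempty blocks by at most $M/B+M/50$. The number of spare facilities is at most twice this excess, and hence at most $M/10$.

Call an option $\alpha$ \emph{shifted} if $F\cap P_\alpha$ is $\{z_\alpha\}$ or $\{\ell_\alpha\}$, and let $\zeta_i$ be the fraction of the demands in $X_i$ that have a shifted option. Say that a facility \emph{meets} a demand $g$ if it asks for $g$, or if it is $z_\beta$ or $\ell_\beta$ for an option $\beta$ of $g$. A facility meets at most one demand. Let $T_i\subseteq X_i$ be the set of demands met by $F$. A demand in $T_i$ with no shifted option is met either by a spare facility or by the only facility of a block of layer $i-1$. Therefore
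\begin{equation}\label{eq:met}
\frac{|T_1|}{M}\le\zeta_1+\frac1{10},\qquad
\frac{|T_{i+1}|}{|X_{i+1}|}\le\zeta_{i+1}+\frac{|A_i|+M/10}{|X_{i+1}|}\le\zeta_{i+1}+\frac2B .
\end{equation}

\emph{The roots.} By Lemma~\ref{lem:balls}(b), each root $s_g$ with $g\notin T_1$ costs at least $\rho^p/M$. Thus $|T_1|\ge(1-q^{-2})M$, and~\eqref{eq:met} gives $\zeta_1\ge1/2$.

\emph{Layers $i<L$.} Let $Z$ contain one shifted option of each demand in $X_i$ that has one. If $\alpha\in Z$ and $g\notin T_{i+1}$, then $s_{\alpha,g}$ costs at least $\rho^p\nu_\alpha(g)/|A_i|$ by Lemma~\ref{lem:balls}(b). Hence $\sum_{\alpha\in Z}(1-\nu_\alpha(T_{i+1}))\le|A_i|/q^2=|X_i|/q$. The Spreading Lemma and~\eqref{eq:met} now give
\begin{equation}\label{eq:rec}
\zeta_i\le\frac1q+2\sqrt{q^\eps\,(\zeta_{i+1}+2/B)} .
\end{equation}

\emph{Layer $L$.} In the same way, Lemma~\ref{lem:balls}(c) shows that at most $|X_L|/q$ shifted options have a terminal outside $F$. Each terminal in $F$ is spare and belongs to $q$ options. So $\zeta_L\le1/q+qM/|X_L|\le2/B$.

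To combine these bounds, put $v_i=(\zeta_i+2/B)/(25q^\eps)$. The square root in~\eqref{eq:rec} is at least $1/B$, so $\zeta_i+2/B$ is at most five times this square root. This says that $v_i\le\sqrt{v_{i+1}}$. Since $v_L\le1/B$, we obtain from~\eqref{eq:q} that
\[
\tfrac12\le\zeta_1\le25q^\eps v_1\le25\,B^{2^{-L}}B^{-2^{1-L}}=25\,B^{-2^{-L}},
\]
which is false for large $B$.
\end{proof}

It remains to remove the weights. Let $N$ be the number of weighted points and $\Lambda=\lceil N\Delta^p\rceil$. Replace each point $v$ by $\lfloor\Lambda\omega(v)\rfloor+1$ copies. The total weight is at most $2L+1$, so the number $n$ of copies is polynomial in the size of the game. Place copies of the same point at distance $1/n$, and keep all other distances. This is a metric, because distinct weighted points are at distance at least $1$.

In the case of Lemma~\ref{lem:yes}, some $k$ facilities have $\Phi_p^p\le6L\Lambda+N\Delta^p+1\le7L\Lambda$. In the case of Lemma~\ref{lem:no}, any $k+M/100$ facilities have $\Phi_p^p\ge\Lambda\rho^p/q^2$, as we see by mapping copies back to their originals. This gives the main theorem.

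\begin{theorem}\label{thm:hard}
Let $1<\gamma\le\frac{1+\sqrt{13}}4$ and $\xi>0$. For every sufficiently large $p$, it is NP-hard to find at most $(1+\gamma^{-p})k$ facilities whose cost $\Phi_p$ is within a factor $2\gamma-\xi$ of the optimum for $k$ facilities. In particular, for every sufficiently large $p$, the $\ell_p$-norm $k$-facility location problem is NP-hard to approximate within $\frac{1+\sqrt{13}}2-\xi$.
\end{theorem}
\begin{proof}
Choose $L\ge3$ with $2\gamma^{1-4/L}>2\gamma-\xi$, and then $c\in(\gamma^{1-2/L},\gamma^{1-1/L})$ with $c^{1/L}$ rational. Apply the reduction to Theorem~\ref{thm:MZ} with $\eta=\Delta^{-p}$. As $p\to\infty$ we have $q^{1/p}\to c^{1/L}$. So the gap in $\Phi_p$ between the two cases is at least
\[
\rho\,(7Lq^2)^{-1/p}\ \longrightarrow\ 2c^{1-2/L}>2\gamma-\xi .
\]
Also $k\le(L+1)|A_L|\le(L+1)Mq^{L+1}$, and $q^{(L+1)/p}\to c^{1+1/L}<\gamma$. Hence $\gamma^{-p}k\le M/100$ for large $p$.
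\end{proof}

\section{An Asymptotically Tight Trade-off}\label{sec:filter}

Both of our upper bounds use the standard relaxation
\[
\LP=\min\Big\{\sum_{i,j\in V}x_{ij}\,d(i,j)^p\ :\ \sum_ix_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le y_i\le 1\ \ \forall i,j,\quad\sum_iy_i\le k\Big\},
\]
whose value is at most the $p$th power of the optimum. Fix an optimal solution, and let $C_j=\sum_ix_{ij}d(i,j)^p$. We call $y(S)=\sum_{i\in S}y_i$ the \emph{mass} of $S$. The following is the filtering argument of Lin and Vitter, applied to $p$th powers.

\begin{lemma}[\cite{LV92}]\label{lem:LV}
For any $\delta>0$, one can find in polynomial time a set $F$ with $|F|\le(1+\delta)k$ and $\Phi_p(F)\le2(1+1/\delta)^{1/p}\,\LP^{1/p}$.
\end{lemma}
\begin{proof}
Let $r_j^p=(1+1/\delta)C_j$. By Markov's inequality, the closed ball of radius $r_j$ around $j$ has mass at least $1/(1+\delta)$. Scan the points by nondecreasing $r_j$, and open $j$ if its ball is disjoint from the balls of the points already opened. At most $(1+\delta)k$ points are opened, and $d(j,F)\le2r_j$ for all $j$.
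\end{proof}

With $\delta=1/(k+1)$, the lemma opens at most $k$ facilities and has ratio $2(k+2)^{1/p}$. With $\delta=\gamma^{-p}$, it matches Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:tight}
Let $1<\gamma\le\frac{1+\sqrt{13}}4$. Unless $\mathrm P=\mathrm{NP}$, the best ratio achievable in polynomial time with at most $(1+\gamma^{-p})k$ facilities tends to $2\gamma$ as $p\to\infty$.
\end{theorem}

\section{Rounding Below the Factor $3$}\label{sec:alg}

We now open at most $k$ facilities. In this section the constants are
\[
\rho=2.98,\qquad c=1.19,\qquad\theta=2.81,\qquad\text{so that}\quad\rho c>3.546\quad\text{and}\quad\rho(\theta-c)>4.827 .
\]
As usual, we split the mass at each point among polynomially many colocated \emph{sites}, each of mass at most $1/p$, so that every client $j$ has a set $F_j$ of sites with $y(F_j)=1$ and $C_j=\sum_{i\in F_j}y_id(i,j)^p$. If $\LP=0$ then $k\ge n$, so assume $\LP>0$. Define radii by $r_j^p=5000p\,(C_j+\LP/n)$. Then
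\begin{equation}\label{eq:radii}
\sum_jr_j^p=10^4p\cdot\LP\qquad\text{and}\qquad\sum_{i\in F_j}y_i\Big(\frac{d(i,j)}{r_j}\Big)^p\le\frac1{5000p}.
\end{equation}
In particular, the sites of $F_j$ farther than $r_j$ from $j$ have mass at most $1/(5000p)$.

\subsection{A Set of Random Moves}

Say that $j$ is \emph{safe with} $a$ if $r_a\le r_j$ and
\begin{equation}\label{eq:safe}
d(j,a)\le\min\big\{\rho r_j,\ \ \rho c\,r_j-c\,r_a,\ \ \rho(\theta-c)r_j-\theta r_a\big\}.
\end{equation}
Scan the clients by nondecreasing $r_j$. Make $j$ a \emph{representative} unless there is an earlier representative $a$ such that $d(j,a)\le\theta r_j$ or $j$ is safe with $a$. Let $R$ be the set of representatives. Each of them is safe with itself, and
\begin{equation}\label{eq:sep}
d(a,b)>\theta\max\{r_a,r_b\}\qquad\text{for distinct }a,b\in R .
\end{equation}
Every client has $d(j,R)\le\rho r_j$, so if $|R|\le k$ we return $R$. From now on assume $|R|>k$.

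For $a\in R$, let $I_a=\{i\in F_a:d(i,a)\le c\,r_a\}$. These sets are disjoint by~\eqref{eq:sep}. A site is \emph{inner} if it lies in one of them, and \emph{outer} otherwise. The \emph{users} of an outer site $i$ are the representatives $a$ with $i\in F_a$. If $i$ has $n_i\ge1$ users, we name one of them its \emph{owner}, and we also form $\lfloor n_i/2\rfloor$ disjoint pairs from all $n_i$ users. There are three kinds of moves, each attached to a site $i$.
\begin{itemize}
\item A \emph{relocation} closes the owner of the outer site $i$ and opens $i$.
\item A \emph{merge} closes one of the pairs $a,b$ of users of the outer site $i$ and opens $i$.
\item A \emph{drop}, defined whenever $i\in F_a\cap I_b$ for distinct $a,b\in R$, closes $a$ and relies on $b$ staying open.
\end{itemize}
Merges and drops are called \emph{saving moves}, and each \emph{involves} its two representatives $a$ and $b$. Starting from $F=R$, the algorithm takes the following steps, with all random choices independent.
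\begin{enumerate}
\item Each representative selects at most one of its relocations, the one at site $i$ with probability $p\,y_i$, and performs it. Each outer site $i$ with no users is opened with probability $p\,y_i$.
\item Each saving move is selected with probability $64p\,y_i$, where $i$ is its site. It is \emph{blocked} if a representative that it involves is closed by another selected move of any kind. All selected saving moves that are not blocked are performed.
\end{enumerate}
Let $\pi_e$ be the probability that move $e$ is selected. If $e$ closes $a$ and has site $i$, its \emph{level} at $a$ is $\ell_a(e)=d(a,i)/r_a$. Here $i\in F_a\setminus I_a$, so the level exceeds $c$. Each such site gives at most one relocation and one saving move closing $a$. By~\eqref{eq:radii},
\begin{equation}\label{eq:levels}
\sum_{e\text{ closes }a}\pi_e\,\ell_a(e)^p\le\frac{65p}{5000p}<\frac1{64},\qquad\text{and hence}\qquad\sum_{e\text{ closes }a}\pi_e\le\frac{c^{-p}}{64}.
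\end{equation}
In particular, the probabilities above are well defined.

\paragraph{Intuition for the Moves.}
There are too many representatives only because their sets $F_a$ overlap, and overlaps yield saving moves. Selecting these at $64p$ times their natural rate removes the excess with room to spare, and costs only a factor $(O(p))^{1/p}$ in the norm. Relocations save nothing. Their purpose is to sample every outer site, which protects the clients that are not safe.

\subsection{Bounding the Number of Facilities}

\begin{lemma}\label{lem:count}
With probability at least $5/8$, we have $|F|\le k$.
\end{lemma}
\begin{proof}
Give each saving move the mass of its site. Let $W$ be the total mass of the saving moves, $W'$ that of the drops, and $Y$ the mass of the outer sites with no users. Then
\[
|R|=\sum_{a\in R}y(F_a)=\sum_{i\text{ inner}}y_i+W'+\sum_{i\text{ outer}}n_iy_i .
\]
The total mass is at most $k$, and $n_i-1\le2\lfloor n_i/2\rfloor$. So $1\le|R|-k\le2W-Y$, which also gives $W\ge1/2$ and $Y\le2W$. Each of the following events has probability at most $1/8$.
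\begin{itemize}
\item More than $8pY$ sites with no users are opened. This follows from Markov's inequality.
\item Fewer than $32pW$ saving moves are selected. Their number has mean $64pW$ and variance at most $64pW$, so Chebyshev's inequality gives the bound $1/(16pW)$.
\item More than $16pW$ saving moves are selected and blocked. By~\eqref{eq:levels}, a selected move is blocked with probability at most $1/32$, so the expected number is at most $2pW$.
\end{itemize}
The performed moves close disjoint sets of representatives. If none of the three events occurs, then
\[
|F|-k\le(2W-Y)+8pY-16pW\le0 .\qedhere
\]
\end{proof}

\subsection{Bounding the Cost}

\begin{claim}\label{clm:backup}
Suppose that a performed move closes $a$ at level $\ell$. If it is a relocation or a merge, then $\ell\ge c$ and $d(a,F)\le\ell r_a$. If it is a drop, then $\ell\ge\theta-c$ and $d(a,F)\le\frac{\theta}{\theta-c}\ell r_a$.
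\end{claim}
\begin{proof}
A relocation or a merge opens its site. A drop with site $i\in I_b$ leaves $b$ open, and~\eqref{eq:sep} gives
\[
\ell r_a=d(a,i)\ge d(a,b)-c\,r_b\ge\tfrac{\theta-c}{\theta}\,d(a,b)\ge(\theta-c)r_a .\qedhere
\]
\end{proof}

The next lemma explains the definition of safety. Let $N_j$ be the set of sites within distance $r_j$ of $j$.

\begin{lemma}\label{lem:unsafe}
Suppose that $j$ is safe with no representative, and let $a\in R$ satisfy $r_a\le r_j$ and $d(j,a)\le\theta r_j$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] The outer sites of $N_j$ have mass at least $1/4$.
\item[(ii)] Some representative $b\ne a$ has $d(j,b)\le r_j+c\,r_b\le\rho c\,r_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose (i) fails, so that the inner sites of $N_j$ have mass more than $1/2$. If all of them lie in $I_a$, then by~\eqref{eq:radii} one of them is within $r_a$ of $a$, and $d(j,a)\le r_j+r_a$. Since $2\le\rho$, $2+c\le\rho c$ and $2+\theta\le\rho(\theta-c)$, this would make $j$ safe with $a$. So $N_j$ meets $I_b$ for some $b\ne a$, and $d(j,b)\le r_j+c\,r_b$.

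Suppose that $r_j+c\,r_b>\rho c\,r_j$. Then $r_b>(\rho-1/c)r_j>2.139\,r_j$. In particular $a$ was scanned before $b$, and
\[
d(b,a)\le c\,r_b+(1+\theta)r_j\le2.972\,r_b .
\]
As $r_a\le r_j<r_b/2.139$, we also get $d(b,a)+c\,r_a\le3.53\,r_b$ and $d(b,a)+\theta r_a\le4.29\,r_b$. So $b$ is safe with $a$, and would not have become a representative.
\end{proof}

\begin{lemma}\label{lem:cost}
Every client $j$ has $\E[d(j,F)^p]\le5(\rho r_j)^p$.
\end{lemma}
\begin{proof}
First suppose that $j$ is safe with some $a\in R$. If $a$ stays open, then $d(j,F)\le\rho r_j$. Otherwise a performed move closes $a$ at some level $\ell$. By~\eqref{eq:safe} and Claim~\ref{clm:backup}, we have $d(j,a)\le\ell(\rho r_j-r_a)$ for a relocation or a merge, and $d(j,a)\le\ell(\rho r_j-\frac{\theta}{\theta-c}r_a)$ for a drop. In both cases $d(j,F)\le\rho\ell r_j$. So~\eqref{eq:levels} gives $\E[d(j,F)^p]\le2(\rho r_j)^p$.

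Now suppose that $j$ is safe with no representative. The scan then provides an $a$ as in Lemma~\ref{lem:unsafe}. Outcomes in which $d(j,F)\le\rho r_j$ contribute at most $(\rho r_j)^p$ to the expectation. In every other outcome some performed move $e$ closes $a$, and Claim~\ref{clm:backup} gives
\begin{equation}\label{eq:crude}
d(j,F)\le\theta r_j+d(a,F)\le\max\Big\{\frac\theta c+1,\ \frac{2\theta}{\theta-c}\Big\}\,\ell_a(e)\,r_j\le\rho c\,\ell_a(e)\,r_j ,
\end{equation}
because the maximum is less than $3.47$. We must recover the extra factor $c$.

In case (i) of Lemma~\ref{lem:unsafe}, the outer sites of $N_j$ not owned by $a$ have mass at least $1/5$. Step~1 opens none of them with probability at most $\exp(-p/5)\le c^{-p}$, and this event is independent of the selection of $e$. By~\eqref{eq:levels} and~\eqref{eq:crude}, the remaining outcomes contribute at most $\sum_e\pi_ec^{-p}(\rho c\,\ell_a(e)r_j)^p\le(\rho r_j)^p$.

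In case (ii), we distinguish three possibilities for $b$.
\begin{itemize}
\item \emph{$b$ stays open.} Then $d(j,F)\le\rho c\,r_j\le\rho\ell_a(e)r_j$, and the contribution is at most $(\rho r_j)^p$.

\item \emph{$b$ is closed by a move $e'\ne e$.} The moves $e$ and $e'$ are selected independently, since they are not two relocations of one representative. By~\eqref{eq:levels} we have $\sum_{e'}\pi_{e'}\le c^{-p}$, so~\eqref{eq:crude} bounds the contribution by $(\rho r_j)^p$.

\item \emph{$e$ merges $a$ and $b$ at a site $i$.} Let $\ell=\max\{\ell_a(e),\ell_b(e)\}$. By~\eqref{eq:sep}, $\ell(r_a+r_b)>\theta\max\{r_a,r_b\}$, so $\ell>\theta/2$. If $r_b\le1.2\,r_j$, we go through $b$:
\[
d(j,i)\le r_j+(c+\ell)r_b\le(2.428+1.2\,\ell)r_j\le2.93\,\ell r_j .
\]
Otherwise $r_b>1.2\,r_a$, so $\ell>\frac6{11}\theta$, and we go through $a$:
\[
d(j,i)\le(\theta+\ell)r_j\le\tfrac{17}6\,\ell r_j .
\]
Both bounds are at most $\rho\ell r_j$. Since $\ell^p\le\ell_a(e)^p+\ell_b(e)^p$, the contribution is at most $2(\rho r_j)^p$.
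\end{itemize}
Adding the contributions proves the lemma.
\end{proof}

By Lemma~\ref{lem:cost}, \eqref{eq:radii} and Markov's inequality, $\Phi_p(F)^p\le2\cdot10^5p\,\rho^p\,\LP$ with probability at least $3/4$. By Lemma~\ref{lem:count}, this bound and $|F|\le k$ hold together with probability at least $3/8$. We can check both conditions and repeat until they hold.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm, with expected running time polynomial in $p$ and the input size, that returns at most $k$ facilities whose cost $\Phi_p$ is at most $2.98\cdot(2\cdot10^5p)^{1/p}$ times the optimum.
\end{theorem}

\end{document}
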